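# SPRUCE: Exact Verification of Non-Euclidean Norms for Secret-Shared Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Prio-style aggregation, servers validate a client's $d$-dimensional vector by making linear queries to it over a finite field. PINE verifies a Euclidean norm bound in this way with only $\tilde O(\sqrt d)$ extra communication. For the $\ell_1$ and $\ell_\infty$ norms over a large range, known protocols of this kind have the client share every coordinate digit by digit. We show that this is unnecessary. The dot products in PINE's wraparound test can be used to answer linear queries over the integers, and two further prover messages then give verified access to the bits of the vector. The resulting protocol, SPRUCE, verifies $\ell_p$ and $\ell_\infty$ bounds exactly and in zero knowledge, with quasi-linear running time and one more round than PINE. Its overhead is $\tilde O(\sqrt d)$ whenever the field has room to add up $d^{1/4}$ contributions. For $\|x\|_2^2\le B$ itself, we reduce the required field size from $\Omega(B)$ to the minimum, $2\sqrt B$.

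## 1 Introduction

Private federated learning and private telemetry both need to add up vectors held by many clients. In Prio [CB17], each client secret-shares its vector over a field $\mathbb F_q$, and the servers add the shares. Since a single malformed vector can ruin the sum, each client also proves in zero knowledge that its vector is bounded. The appropriate bound depends on the application: $\ell_2$ for gradients, $\ell_1$ for histograms, and $\ell_\infty$ for lists of measurements.

The standard tool is a *fully linear proof* [BBCGI19], in which the verifiers access the vector and the proof only through linear queries modulo $q$. Such a proof does not depend on how the vector is hidden. It works for any number of servers, for threshold sharing, and for shares that have been refreshed since the client produced them.

Fully linear proofs are efficient for low-degree statements, and a bound on magnitude is not such a statement. Over any ring, a polynomial of degree at most $2M$ that vanishes on $-M,\dots,M$ vanishes on all integers. The usual remedy is to share the $\log M$ bits of each coordinate as separate field elements, which multiplies the client's upload by $\log M$.

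Rothblum, Omri, Chen and Talwar [ROCT24] removed this cost for the Euclidean norm. Their protocol, PINE, checks the quadratic statement $\sum x_i^2\le B$ modulo $q$. It then rules out wraparound by testing that a few random $\{-1,0,1\}$ dot products are small. It needs $q=\Omega(B)$, and it depends on the squared norm being a polynomial.

PINE takes a single yes-or-no answer from its dot products. We ask how much more they can provide. *Can a wraparound test give the verifiers access to the bits of a vector whose bits were never shared?*

### 1.1 Our Work

We show that it can. Our main protocol is SPRUCE (**S**ublinear **P**roofs of **R**ange **U**nder **C**ompact **E**ncoding). It verifies $\sum_i g(x_i)\le B$ for any $g$ computed by small Boolean formulas. Examples are $|z|$, $|z|^p$ for a fixed integer $p$, and the indicator of $|z|>M$. In this section $\tilde O$ hides factors polynomial in $\log(dq/\rho)$.

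**Theorem 1.1** (Informal version of Theorem 3.5). *Let $x$ be a $d$-dimensional vector shared over $\mathbb F_q$, with one field element per coordinate, and let $R\ge0$ and $\rho>0$. There is a fully linear proof with the following properties:*

1. ***Completeness:*** *If $\sum_i g(x_i)\le B$ and $\|x\|_2\le R$, the verifiers accept with probability at least $1-\rho$.*
2. ***Soundness:*** *If $\sum_i g(x_i)>B$ over the integers, they accept with probability at most $\rho$, whatever the norm of $x$.*
3. ***Zero-Knowledge:*** *On valid inputs, an honest verifier's view can be simulated to within distance $\rho$.*

*The prover sends three messages, of total length $\tilde O(\sqrt d+R^2/q^2)$. All parties run in time $\tilde O(d)$.*

The term $R^2/q^2$ is usually dominated. If the field can hold the sum of $N$ valid contributions, their coordinates are at most $q/2N$, and the term is at most $d/4N^2$. For an $\ell_p$ bound with $p\le4$ it is at most $\sqrt d$ even when $N=1$, because $\|x\|_2^2\le\sqrt d\,\|x\|_p^2$.

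**SPRUCE: Overview.** The first step changes the ring. Any integer query splits into two uniformly random queries modulo a large power of 3, and the balanced ternary digits of those are random $\{-1,0,1\}$ vectors. If $x$ passes a wraparound test, its dot products with these vectors do not wrap around. The verifiers can therefore query $x$ over $\mathbb Z$, and hence modulo anything.

This alone does not help, since a range check has high degree over every ring. The second step writes $g$ as a composition of two low-degree maps over *different* rings. For a small prime $p$, the indicator of $z\equiv\alpha \pmod p$ has low degree modulo a large power of $p$. By Chinese remaindering, $g(z)$ has low degree in these indicators. No single ring serves all the primes. However, a weighted count of indicators that is verified modulo a large enough power of $p$ is verified as an integer, and integers from different primes can be combined.

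We arrange $x$ as a matrix and verify each map with one message in the style of [AW09]. The first message interpolates down the columns, and the second along the rows.

**Fewer or more messages.** For the Euclidean norm the first step suffices. This gives PINE's message pattern and $\tilde O(\sqrt d)$ overhead for every prime $q>2\sqrt B$, which halves the minimum bit length of a share (Corollary 4.1). If $q$ exceeds $R$ by a polylogarithmic factor, then $2t+1$ prover messages give overhead $\tilde O(d^{1/(t+1)})$ (Theorem 4.2). In that regime every property in NC, including a spectral norm bound, has polylogarithmic overhead (Corollary 4.3).

**Fields with no room to spare.** Theorem 1.1 saves nothing when typical coordinates are comparable to $q$. For this case we give a second protocol, which adapts the checksum method of Reingold, Rothblum and Rothblum [RRR16].

**Theorem 1.2** (Informal version of Theorem 5.1). *For every odd prime $q$, every efficiently computable $g$ and every constant $t$, the claim $\sum_i g(x_i)\le B$ has a fully linear proof with $2t+1$ prover messages and overhead $\tilde O(d^{(t+1)/(2t+1)})$. Completeness and zero knowledge are perfect.*

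| Protocol | Norm (bound $M$) | Field size | Overhead | Prover messages |
|---|---|---|---|---|
| Bit encoding [CB17, BBCGI19] | $\ell_\infty$ | $>2M$ | $\Omega(d\log M)$ | $O(1)$ |
| Interpolation [BBCGI19] | $\ell_\infty$ | $>2M$ | $\tilde O(\sqrt{dM}+M)$ | $O(1)$ |
| PINE [ROCT24] | $\ell_2$ | $\Omega(M^2)$ | $\tilde O(\sqrt d)$ | 2 |
| Corollary 4.1 | $\ell_2$ | $>2M$ | $\tilde O(\sqrt d)$ | 2 |
| Theorem 3.5 | $\ell_1,\ell_3,\ell_4$ | $>2M$ | $\tilde O(\sqrt d)$ | 3 |
| Theorem 3.5 | $\ell_p,\ell_\infty$ | $>2Md^{1/4}$ | $\tilde O(\sqrt d)$ | 3 |
| Theorem 5.1 | $\ell_p,\ell_\infty$ | $>2M$ | $\tilde O(d^{2/3})$ | 3 |

*Table 1: Fully linear proofs of exact norm bounds.*

**Further related work.** Lookup arguments [Hab22] check a range using one multiplicity per allowed value. Like interpolation, they are not sublinear once $M\ge d$. Streaming proofs for $\sum_i g(x_i)$ [CTY11, Gho20] list the large coordinates and interpolate on the rest, at a cost polynomial in $\|x\|_1$. Computationally sound range proofs, such as [BDFNT25, CCCFGS26], can commit succinctly to long auxiliary vectors, whereas here such vectors must be sent. To our knowledge, no earlier fully linear proof for $\ell_1$ or $\ell_\infty$ has both sublinear overhead and costs polynomial in $\log M$.

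Two other routes deserve mention. First, if the client knows the individual shares, each server can decompose its own share into bits and apply [BBCGI19]. This is not fully linear: its cost grows with the number of shares, and it fails after a refresh. Second, recursive batch verification [RRR18] can plausibly be adapted to lower the exponent in Theorem 1.2, with many more rounds. Random projections modulo $q$ are also used in lattice-based proofs, for example [GHL22].

## 2 Model, Definitions and Preliminaries

Throughout, $q$ is an odd prime and $I_q=\{-\frac{q-1}2,\dots,\frac{q-1}2\}$. We write $[z]_q$ for the representative of $z$ in $I_q$. The input is $X\in\mathbb F_q^d$, and $x=[X]_q$. We fix an error $\rho\in(0,1)$ and an integer $\kappa\ge\log_2(dq/\rho)$. From now on $\tilde O$ hides a factor $\kappa^{O(1)}$.

A *score* is a function $g:I_q\times\{0,1\}^\kappa\to\{0,\dots,2^\kappa-1\}$. Its second argument is a public label, such as a weight. A score is *shallow* if each output bit has a Boolean formula of size at most $\kappa$. The examples of Section 1.1 are shallow with $\kappa=\mathrm{polylog}(dq/\rho)$.

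**Rings.** Let $\varphi$ be a monic polynomial of degree $m$ that is irreducible modulo a prime $p$. In the Galois ring $(\mathbb Z/p^e)[\xi]/(\varphi)$, call an element a *node* if its coefficients lie in $\{0,\dots,p-1\}$. There are $p^m$ nodes, and any two differ by a unit. Hence Lagrange interpolation on nodes is valid, and a nonzero polynomial of degree $\Delta$ vanishes on at most $\Delta$ nodes. Interpolation and multipoint evaluation take quasi-linearly many ring operations [GG13, Ch. 10]. All primes and rings below are fixed public parameters.

### 2.1 Fully Linear Proofs

**Definition 2.1** ([BBCGI19]). In a *fully linear proof*, public coins alternate with prover strings over $\mathbb F_q$. At the end the verifier tosses further coins and makes linear queries, determined by the coins, to the concatenation of $X$ and the prover's strings. It decides from the coins and the answers. The *overhead* is the total length of the prover's strings plus the number of queries. The proof is *$\delta$-zero-knowledge* if, on valid inputs, the coins and answers can be efficiently simulated without $X$ to within statistical distance $\delta$.

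To run such a proof with two servers, the prover secret-shares its strings. Each server applies the queries to its shares, and the two exchange the results. The message a server receives is the answer minus its own result, so its view can be simulated. This is a distributed zero-knowledge proof in the sense of [ROCT24].

It is convenient to design protocols without privacy and add it afterwards.

**Definition 2.2.** In a *sketch protocol of cost $W$*, public coins alternate with prover messages sent in the clear. At the end the verifier makes linear queries to $X$. It decides by applying a Boolean circuit to the messages and the answers. The queries and the circuit are determined by the coins, and the circuit has size at most $W$, counting its inputs.

### 2.2 Adding Zero Knowledge

We recall the proof system of [CB17].

**Lemma 2.3.** *Let $E$ be a field with $|E|>N$. Consider $N$ constraints $A_k(Y)B_k(Y)=C_k(Y)$, where $A_k,B_k,C_k$ are affine forms in a vector $Y$ over $E$. There is a test that makes four affine queries to $Y$ and a proof $\Pi\in E^{2N+3}$, such that:*

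1. *If all constraints hold, the honest proof always passes. The answers are distributed as $(a,b,ab,0)$, with $a,b$ uniform and independent of each other and of the coins.*
2. *Otherwise, every proof passes with probability at most $3N/(|E|-N)$.*

*Proof.* Fix distinct $\omega_0,\dots,\omega_N\in E$. The proof consists of two elements $A_0,B_0$ and a polynomial $\gamma$ of degree at most $2N$. Let $\alpha$ and $\beta$ interpolate the values $A_k$ and $B_k$ at $\omega_k$, for $0\le k\le N$. The honest prover picks $A_0,B_0$ at random and sets $\gamma=\alpha\beta$.

The test picks $\tau\notin\{\omega_1,\dots,\omega_N\}$ and $\nu\in E$ at random. It checks that $\gamma(\tau)=\alpha(\tau)\beta(\tau)$ and that $\sum_{k\ge1}\nu^k(\gamma(\omega_k)-C_k)=0$.

The Lagrange coefficient of $\omega_0$ at $\tau$ is nonzero, which gives item 1. If $\gamma\ne\alpha\beta$, the first check passes for at most $2N$ values of $\tau$. If $\gamma=\alpha\beta$ and a constraint fails, the second passes for at most $N$ values of $\nu$. ∎

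**Lemma 2.4.** *A sketch protocol of cost $W$, with completeness error $\delta$ and soundness error $\sigma$, yields a fully linear proof with one more prover message and overhead $\tilde O(W)$. It has completeness error $\delta$ and soundness error $\sigma+\rho/4$, and it is $\delta$-zero-knowledge.*

*Proof.* The prover sends its messages with one field element per bit. After all the coins of the sketch protocol are revealed, it sends the remaining wire values of the decision circuit. These include the bits of the query answers, and we have the circuit check that each encoded answer is below $q$.

An accepting computation is then described by $O(W)$ quadratic constraints. They say that every wire is a bit, every gate is correct, the output is 1, and the bits of each answer recombine to the corresponding linear function of $X$. In the same message, the prover sends the proof of Lemma 2.3 over an extension of $\mathbb F_q$ large enough to give error $\rho/4$.

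The constraints can be satisfied only if the earlier messages are bit strings on which the sketch verifier accepts. This gives soundness. The simulator outputs fresh coins and a random tuple $(a,b,ab,0)$, which matches the real view except when the honest run would reject. ∎

## 3 Norm Verification

Section 3.1 obtains integer queries from modular ones. Section 3.2 writes a score as a composition of two low-degree maps. Section 3.3 combines these into the main protocol. We use an integer parameter $\Lambda\ge1$, which will be $O(\kappa)$, and we set
$$\mu=\frac{q^2}{512\Lambda^2}.$$

### 3.1 Integer-Query Subprotocol

**Protocol overview.** Step 1 is a variant of PINE's wraparound test. Its coefficients are larger than PINE's, which permits a short Fourier analysis in the spirit of [AR05]. Step 2 answers the integer queries.

> **Figure 1: Integer Queries**
>
> **Common inputs:** Vectors $c^1,\dots,c^\ell\in\mathbb Z^n$ with entries of magnitude at most $A$. Let $k=\lceil\log_3(nAq)\rceil$.
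>
> **Queried input:** $U\in\mathbb F_q^n$. Let $u=[U]_q$.
>
> 1. Repeat $2\Lambda$ times: draw $Z\in\mathbb Z^n$ with independent entries, each a sum of $16\Lambda$ independent uniform values $\pm\frac12$. Reject if $|[\langle Z,U\rangle]_q|>q/8$.
> 2. For each given vector $c$, draw $c'$ uniformly from $(\mathbb Z/3^k)^n$. Write
> $$c'\equiv\sum_{\nu<k}3^\nu\beta'_\nu,\qquad c-c'\equiv\sum_{\nu<k}3^\nu\beta''_\nu\pmod{3^k},$$
> with $\beta'_\nu,\beta''_\nu\in\{-1,0,1\}^n$. Output the integer of least magnitude congruent modulo $3^k$ to
> $$\sum_{\nu<k}3^\nu\big([\langle\beta'_\nu,U\rangle]_q+[\langle\beta''_\nu,U\rangle]_q\big).$$

**Lemma 3.1.** *The procedure of Figure 1 makes $2\Lambda+2k\ell$ linear queries. With $\varepsilon=(4\Lambda+4k\ell)\exp(-\Lambda)$, it satisfies:*

1. ***Completeness:*** *If $\|u\|_2^2\le\mu$, it outputs the integers $\langle c^1,u\rangle,\dots,\langle c^\ell,u\rangle$ with probability at least $1-\varepsilon$.*
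2. ***Soundness:*** *For every $U$, the probability that it does not reject and outputs a wrong value is at most $\varepsilon$.*

*Proof.* **Soundness, case I: $\|u\|_2^2>q^2/(8\Lambda)$.** Since $0\le\cos\theta\le\exp(-\theta^2/2)$ for $|\theta|\le\pi/2$,
$$\mathbb E\cos\frac{2\pi\langle Z,u\rangle}q=\prod_j\cos\Big(\frac{\pi u_j}q\Big)^{16\Lambda}\le\exp\Big(-\frac{8\Lambda\pi^2\|u\|_2^2}{q^2}\Big)<\exp(-\pi^2).$$
When a repetition passes, this cosine is at least $1/\sqrt2$. Markov's inequality applied to $1+\cos$ bounds the probability of passing by
$$\frac{1+\exp(-\pi^2)}{1+1/\sqrt2}<0.6.$$
All repetitions pass with probability at most $0.36^\Lambda\le\exp(-\Lambda)$.

**Soundness, case II: $\|u\|_2^2\le q^2/(8\Lambda)$.** Both $c'$ and $c-c'$ are uniform, so each digit vector $\beta$ is uniform in $\{-1,0,1\}^n$. By Hoeffding's inequality,
$$\Pr\big[|\langle\beta,u\rangle|\ge q/2\big]\le2\exp\big(-q^2/(8\|u\|_2^2)\big)\le2\exp(-\Lambda).$$
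So, except with probability $4k\ell\exp(-\Lambda)$, every digit vector satisfies $[\langle\beta,U\rangle]_q=\langle\beta,u\rangle$. Each output is then congruent to $\langle c,u\rangle$ modulo $3^k$. Since $|\langle c,u\rangle|<nAq/2\le3^k/2$, the two are equal.

**Completeness.** Suppose $\|u\|_2^2\le\mu$. Then $\langle Z,u\rangle$ is a sum of independent random signs whose squared coefficients add up to $4\Lambda\|u\|_2^2$. A repetition therefore rejects with probability at most
$$2\exp\big(-q^2/(512\Lambda\mu)\big)=2\exp(-\Lambda).$$
Take a union bound over the repetitions and apply case II. ∎

The whole input may be too long for Lemma 3.1. In that case we apply the lemma to the rows of a matrix, after removing a few large entries.

**Lemma 3.2.** *Let $x$ be an $h\times n$ integer matrix whose squared entries sum to at most $Kq^2$, where $h\ge2048\Lambda^2K$. Rotate each column by an independent uniform cyclic shift. Let $y$ keep the entries whose square exceeds $\mu/(2\Lambda)$ and be zero elsewhere. Then $y$ has at most $1024\Lambda^3K$ nonzero entries. Except with probability $h\exp(-\Lambda)$, every row of $x-y$ has squared norm at most $\mu$.*

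*Proof.* The number of large entries is at most $Kq^2\cdot2\Lambda/\mu=1024\Lambda^3K$.

Fix a row of $x-y$, and let $\xi_j$ be its $j$-th squared entry divided by $\mu/(2\Lambda)$. The $\xi_j$ are independent and lie in $[0,1]$. The row's expected squared norm is at most $Kq^2/h\le\mu/4$, so $\sum_j\mathbb E\,\xi_j\le\Lambda/2$. Using $\exp(\xi)\le1+2\xi$ on $[0,1]$, we get
$$\Pr\Big[\sum_j\xi_j>2\Lambda\Big]\le\exp(\Lambda-2\Lambda).$$
A union bound over the rows finishes the proof. ∎

### 3.2 Two Low-Degree Maps

Let $\mathcal P$ be the shortest initial segment of the primes whose product $Q$ exceeds $2q$. All its members are $O(\log q)$. For an integer $z$, let $w(z)$ be the vector of bits
$$w_{p,\alpha}(z)=\mathbf 1[z\equiv\alpha \bmod p],\qquad p\in\mathcal P,\ 0\le\alpha<p.$$
Set $\Gamma=d\,2^\kappa$, which exceeds every possible total score. We extend $g$ to all $|z|<q$ by setting $g(z,a)=\Gamma$ for $z\notin I_q$.

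**Lemma 3.3.** *For a shallow score $g$, there is an integer polynomial $G$ with $G(w(z),a)=g(z,a)$ for all $|z|<q$ and all labels $a$. It has an arithmetic formula of size $\tilde O(1)$, and hence degree at most some $D=\tilde O(1)$.*

*Proof.* Let $\theta_{p,\alpha}\in[0,Q)$ be congruent to $\alpha+q$ modulo $p$, and to $0$ modulo the other primes of $\mathcal P$. Since $0<z+q<Q$, the Chinese remainder theorem gives
$$z+q=\Big(\sum_{p,\alpha}w_{p,\alpha}(z)\,\theta_{p,\alpha}\Big)\bmod Q.$$
The sum is below $|\mathcal P|Q$. It can therefore be reduced by subtracting each of $|\mathcal P|$ multiples of $Q$ in parallel and selecting the result that lies in $[0,Q)$.

Iterated addition, subtraction, comparison and selection all have polynomial-size Boolean formulas. Composing a constant number of these with the formulas for $g$ gives a formula of size $\tilde O(1)$ for each bit of $g(z,a)$. Write these formulas with AND and NOT gates, replace the gates by $bb'$ and $1-b$, and combine the output bits with powers of two. ∎

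The next lemma is a form of modulus amplification [Tod91, Yao90, BT94].

**Lemma 3.4.** *For $e\ge1$, let $f_{p,\alpha}(z)=\big(1-(z-\alpha)^{(p-1)e}\big)^e$. Then $f_{p,\alpha}(z)\equiv w_{p,\alpha}(z)\pmod{p^e}$ for every integer $z$.*

*Proof.* If $p$ divides $z-\alpha$, the expression inside the outer parentheses is $1$ modulo $p^e$. Otherwise Fermat's little theorem shows that $p$ divides it, so $p^e$ divides its $e$-th power. ∎

### 3.3 Putting it Together: The SPRUCE Protocol

We may assume $R\le q\sqrt d/2$, since every $x$ satisfies this bound. Set
$$K=R^2/q^2,\qquad h=\big\lceil\max\{\sqrt d,\ 2048\Lambda^2K\}\big\rceil,\qquad n=\lceil d/h\rceil.$$
We view $X$ as an $h\times n$ matrix padded with zeros. An extra label bit gives the padding score zero.

Let $P$ be a prime exceeding $\max\{hn\Gamma,\,4Dh/\rho\}$ by at most a constant factor. For each $p\in\mathcal P$, let $e$ be least such that $p^e\ge hP$, and put $\Delta_p=pe^2n$. Let $\mathcal R_p$ be the smallest Galois ring of characteristic $p^e$ with at least $4\Delta_p/\rho$ nodes. Fix distinct nodes $\omega_1,\dots,\omega_n$ in it.

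> **Figure 2: SPRUCE, as a sketch protocol**
>
> **Common inputs:** A shallow score $g$, labels $a_{ij}$, and bounds $B,R$.
>
> **Claim (to be verified):** $\sum_{i,j}g(x_{ij},a_{ij})\le B$.
>
> 1. The verifier sends a random cyclic shift for each column. From here on, $X$ and the labels denote the shifted matrices.
> 2. The prover sends the total score $S\in[0,\Gamma)$. It also sends the matrix $y$ of Lemma 3.2, as a list of at most $1024\Lambda^3K$ strictly increasing positions with values in $I_q$. Define
> $$\hat x=y+[X-y]_q.$$
> Let $W_j(T)$ and $a_j(T)$ be the vectors of polynomials over $\mathbb F_P$, of degree below $h$, with $W_j(i)=w(\hat x_{ij})$ and $a_j(i)=a_{ij}$ for $1\le i\le h$. In the same message the prover sends
> $$F(T)=\sum_jG(W_j(T),a_j(T)),$$
> a polynomial of degree at most $Dh$.
> 3. The verifier sends a random $r\in\mathbb F_P$. Let the integers $c_1,\dots,c_h\in[0,P)$ represent the Lagrange coefficients of the points $1,\dots,h$ at $r$.
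> 4. Let $\hat x_i(T)\in\mathcal R_p[T]$ have degree below $n$ and satisfy $\hat x_i(\omega_j)=\hat x_{ij}$. For all $j,p,\alpha$, the prover sends
> $$N_{j,p,\alpha}=\sum_ic_i\,w_{p,\alpha}(\hat x_{ij})\in[0,hP),\qquad H_{p,\alpha}(T)=\sum_ic_i\,f_{p,\alpha}(\hat x_i(T)),$$
> where $H_{p,\alpha}$ has degree at most $\Delta_p$. Write $N_j=(N_{j,p,\alpha})_{p,\alpha}$.
> 5. The verifier picks a random node $s_p\in\mathcal R_p$ for each $p$. Each coefficient of $\hat x_i(s_p)$ is, modulo $p^e$, an inner product of row $i$ of $\hat x$ with a public vector in $[0,p^e)^n$. The verifier computes these by running Figure 1 on every row of $X-y$, with the same coins for all rows, and adding the contribution of $y$. It accepts if no run rejects and:
>    - (a) $S\le B$, and $\sum_{i=1}^hF(i)=S$ in $\mathbb F_P$;
>    - (b) $F(r)=\sum_jG(N_j,a_j(r))$ in $\mathbb F_P$;
>    - (c) $H_{p,\alpha}(\omega_j)=N_{j,p,\alpha}$ in $\mathcal R_p$, for all $j,p,\alpha$;
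>    - (d) $H_{p,\alpha}(s_p)=\sum_ic_i\,f_{p,\alpha}(\hat x_i(s_p))$ in $\mathcal R_p$, for all $p,\alpha$.
>
> The verifier also rejects any message that is not of the stated form.

**Theorem 3.5.** *Let $g$ be a shallow score, let $a_1,\dots,a_d$ be public labels, and let $B,R\ge0$. Applying Lemma 2.4 to Figure 2 gives a fully linear proof with the following properties:*

1. ***Completeness:*** *If $\sum_ig(x_i,a_i)\le B$ and $\|x\|_2\le R$, the verifier accepts with probability at least $1-\rho$.*
2. ***Soundness:*** *If $\sum_ig(x_i,a_i)>B$, the verifier accepts with probability at most $\rho$.*
3. ***Zero-Knowledge:*** *The proof is $\rho$-zero-knowledge on the inputs of item 1.*

*There are six messages, three of them from the prover. The overhead is $\tilde O(\sqrt d+R^2/q^2)$. The prover's computation, and the evaluation of the verifier's queries, take time $\tilde O(d)$.*

*Proof.* In Step 5, the parameters $k$ and $\ell$ of Figure 1 are polynomial in $\kappa$ and $\log\Lambda$, and $h=O(\Lambda^2d)$. We may therefore take $\Lambda$ to be a large constant multiple of $\kappa$, so that
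$$h\,(\varepsilon+\exp(-\Lambda))\le\rho/4.$$

Once $y$ is sent, $\hat x$ is fixed. It satisfies $\hat x\equiv X\pmod q$ and $|\hat x_{ij}|<q$. Call the values that Figure 2 defines from $\hat x$ the *true* values. They satisfy
$$\sum_iF(i)\equiv\sum_{i,j}g(\hat x_{ij},a_{ij})\pmod P,\qquad W_j(r)\equiv N_j\pmod P,\qquad H_{p,\alpha}(\omega_j)=N_{j,p,\alpha}\ \text{in }\mathcal R_p.\tag{1}$$
These follow from Lemma 3.3, Lagrange interpolation and Lemma 3.4, respectively.

**Completeness and zero knowledge.** For the honest $y$ we have $\hat x=x$. By Lemmas 3.2 and 3.1, except with probability $\rho/4$, no run of Figure 1 rejects and all the values $\hat x_i(s_p)$ are correct. Checks (a)–(d) then pass by (1). Zero knowledge follows from Lemma 2.4.

**Soundness.** Suppose the total score of $x$ exceeds $B$. We mark the values sent by the prover with a star. Assume that checks (a)–(c) pass.

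Let $\hat S=\sum_{i,j}g(\hat x_{ij},a_{ij})$. If $\hat x=x$, then $\hat S>B\ge S^*$. If $\hat x\ne x$, then some entry of $\hat x$ lies outside $I_q$, and $\hat S\ge\Gamma>S^*$. In both cases $0\le S^*<\hat S\le hn\Gamma<P$. By (1) and check (a), $F^*\ne F$.

Hence $F^*(r)\ne F(r)$, except with probability $Dh/P\le\rho/4$. By (1) and check (b), we then have $N^*_{j,p,\alpha}\ne N_{j,p,\alpha}$ for some $j,p,\alpha$. Both integers lie in $[0,hP)$, and $p^e\ge hP$, so they also differ in $\mathcal R_p$. By (1) and check (c), $H^*_{p,\alpha}\ne H_{p,\alpha}$.

This pair $(p,\alpha)$ is determined before $s_p$ is drawn. Hence $H^*_{p,\alpha}(s_p)\ne H_{p,\alpha}(s_p)$, except with probability $\rho/4$.

The rows of $X-y$ are fixed before Step 5. By Lemma 3.1, except with probability $h\varepsilon\le\rho/4$, either some run rejects or the verifier computes every $\hat x_i(s_p)$ correctly. In the latter case the right side of (d) equals $H_{p,\alpha}(s_p)$, so (d) fails. Adding the error of Lemma 2.4 gives a total of $\rho$.

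**Complexity.** All field and ring elements have $\tilde O(1)$ bits. Each polynomial is sent as its values on a fixed set of nodes that includes those used in (a) and (c). Evaluating it at $r$ or $s_p$ is then an inner product with a public vector. So the four checks have circuits of size $\tilde O(h+n)$.

The circuit also needs the inner products of every row of $y$ with $\tilde O(1)$ public vectors of length $n$. It computes these with sorting networks [Bat68]. First it sorts the list by column, together with $n$ records holding the public entries, and one pass attaches these entries to each list item. Next it sorts by row, together with $h$ empty records, and one pass accumulates the sums into them. A last sort extracts the sums. The size is $\tilde O(h+n+K)$, so the total cost is $\tilde O(\sqrt d+K)$.

Each coordinate of $X$ appears in $\tilde O(1)$ queries. The prover extends $\tilde O(n)$ columns to $\tilde O(h)$ points each and $\tilde O(h)$ rows to $\tilde O(n)$ points each. It then evaluates $G$ or $f_{p,\alpha}$ at $\tilde O(hn)$ points. All of this takes time $\tilde O(hn)=\tilde O(d)$. ∎

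## 4 Trading Messages for Communication

For a sum of squares, the residues are not needed.

**Corollary 4.1.** *For every odd prime $q>2\sqrt B$, the claim $\|x\|_2^2\le B$ has a fully linear proof with four messages, overhead $\tilde O(\sqrt d)$ and running time $\tilde O(d)$. Its completeness, soundness and zero-knowledge errors are at most $\rho$.*

*Proof.* Take $R=\sqrt B$, so that $K<1/4$, and take a prime $P>\max\{hnq^2,\,8n/\rho\}$ with $\tilde O(1)$ bits. After the shifts, the prover sends $y$, an integer $S\in[0,B]$, and $H(T)=\sum_i\hat x_i(T)^2$. Here $\hat x_i(T)$ interpolates row $i$ at $1,\dots,n$ over $\mathbb F_P$. The verifier checks that $\sum_jH(j)=S$. It also checks $H$ at a random point, as in Step 5.

If $\|x\|_2^2>B$, then $S<\|x\|_2^2\le\|\hat x\|_2^2<P$. So the polynomial sent must differ from the true one, and the two agree at the random point with probability at most $2n/P$. The analysis of Step 5 and of the cost is unchanged, and Lemma 2.4 adds the fourth message. ∎

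A field with at most $2\lfloor\sqrt B\rfloor$ elements cannot represent all valid coordinates, so this field size is optimal.

We next recall the sum-check protocol [LFKN92]. Consider a $t$-variate polynomial of individual degree $\Delta$, and a claim about its sum over a box of nodes. In $t$ rounds, each carrying one univariate polynomial, the protocol reduces this to a claim about the value at a random tuple of nodes. A false claim survives as a true one with probability at most $t\Delta$ divided by the number of nodes. The analysis uses only the bound on roots, so it applies to Galois rings.

**Theorem 4.2.** *There is a constant $C$ such that, if $q\ge C\kappa R$ and $1\le t\le\log_2d$, the guarantees of Theorem 3.5 can be achieved with $2t+1$ prover messages and overhead $\tilde O(d^{1/(t+1)})$.*

*Proof.* Pad $d$ to a power of two, and index the coordinates by a box $J_0\times\dots\times J_t$ with sides $O(d^{1/(t+1)})$. The assumption gives $R^2\le\mu$. So we omit the shifts and fix $y=0$, which makes $\hat x=x$.

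For $j\in J_0$, let $W_j$ and $a_j$ be the $t$-variate interpolants over $\mathbb F_P$ of the residue indicators and labels of slice $j$. The prover states the total score $S$. The parties then run sum-check on $\sum_jG(W_j,a_j)$ over $J_1\times\dots\times J_t$, ending at a point $r$.

Let the integer array $c$, with entries in $[0,P)$, represent the Lagrange coefficients of this box at $r$. The prover sends the counts $N_{j,p,\alpha}\in[0,dP)$ weighted by $c$, and the verifier checks the final sum-check claim as in (b). We now choose $e$ with $p^e\ge dP$.

For $i\in J_t$, let $x_i(T_0,\dots,T_{t-1})$ and $c_i(T_1,\dots,T_{t-1})$ be the interpolants over $\mathcal R_p$ of the slices of $x$ and $c$ with last index $i$. For all $(p,\alpha)$ in parallel, the parties run sum-check on
$$\sum_{i\in J_t}c_i\cdot f_{p,\alpha}(x_i)\qquad\text{over }J_0\times\dots\times J_{t-1}.$$
The first polynomial, in $T_0$, is sent together with the counts. The verifier checks that its value at each $j\in J_0$ is $N_{j,p,\alpha}$. At the final point $s$, the verifier obtains each $x_i(s)$ by running Figure 1 on slice $i$. On valid inputs each slice has squared norm at most $\mu$, which gives completeness.

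Suppose $S$ is not the true total. Then, up to the sum-check error, some count is wrong. That count is also wrong modulo $p^e$, so by Lemma 3.4 the first polynomial of the corresponding second sum-check is wrong. Up to the sum-check error, its final claim is wrong too, and Lemma 3.1 shows that the verifier then rejects. We take $P$ and the numbers of nodes large enough that each sum-check error is at most $\rho/4$.

There are $2t$ prover messages, and the cost is $\tilde O(d^{1/(t+1)})$. The prover computes each message in time $\tilde O(d)$ by extending its current table along one axis. Lemma 2.4 finishes the proof. ∎

**Corollary 4.3.** *Let $q\ge C\kappa R$. Consider a set of vectors of norm at most $R$ that is decided, from their bits, by logspace-uniform circuits of polynomial size and polylogarithmic depth. Membership in this set has a fully linear proof with overhead $\tilde O(1)$, a polynomial-time prover, and all three errors at most $\rho$.*

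*Proof.* By [GKR15], such a set has a public-coin interactive proof with perfect completeness, soundness error $1/2$, polylogarithmic communication and a polynomial-time prover. Its verifier runs in polylogarithmic time, given one value of the low-degree extension of the input bits over a field of characteristic 2. The evaluation point is determined by the coins. We repeat this proof $O(\kappa)$ times.

The verifier needs $\tilde O(1)$ bits of the extension in total, and each is the parity of a public subset of the input bits. Such a parity is $\sum_i\langle a_i,\mathrm{bits}(x_i)\rangle$ modulo 2, for suitable labels $a_i$. The summand is a shallow score. The sketch protocol of Theorem 4.2 verifies the exact value of each such sum, and we run it with error $\rho/\tilde O(1)$ for each. We then apply Lemma 2.4 to the whole interaction. ∎

For example, an integer matrix $A$ has spectral norm at most $\sqrt B$ exactly when $BI-A^{\mathsf T}A$ is positive semidefinite. This can be read from the signs of the coefficients of its characteristic polynomial, which is computable in NC [Ber84].

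## 5 Verification with No Room in the Field

**Protocol overview.** We split $X$ into columns, each of which has a long proof from Lemma 2.3. As in [RRR16], the prover sends only checksums of these proofs, taken across the columns. To lie about one column while respecting the checksums, it must lie about many. The verifier can then continue with a small random sample of the columns.

**Theorem 5.1.** *Let $t\ge1$ be a constant, and let $g$ be a score with a Boolean circuit of size at most $\kappa$. For every odd prime $q$, the claim $\sum_ig(x_i,a_i)\le B$ has a fully linear proof with perfect completeness, perfect zero knowledge and soundness error $\rho$. It has $2t+1$ prover messages, overhead $\tilde O(d^{(t+1)/(2t+1)})$ and running time $\tilde O(d)$.*

A *batch* is a list of claims $\mathcal C(X_j,a_j)=S_j$ for $j=1,\dots,v$. Here $X_j\in\mathbb F_q^h$ is a column of the input, $a_j$ is public, and $S_j$ has been stated by the prover. The Boolean circuit $\mathcal C$ has size $\tilde O(h)$ and has $\tilde O(1)$ output bits.

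**Lemma 5.2.** *For $k\le v$, there is a sketch protocol with two prover messages and cost $\tilde O(hk+v)$ that reduces a batch of $v$ claims to a batch of $\tilde O(v/k)$ claims. A true batch always reduces to a true batch. On a false batch, except with probability $\rho/(2t)$, the verifier rejects or the new batch is false.*

*Proof.* Express each claim by quadratic constraints as in Lemma 2.4, with $S_j$ appearing only on right-hand sides. Work over an extension $E$ of $\mathbb F_q$ whose elements have $\tilde O(1)$ bits.

Let $\pi_j\in E^L$, where $L=\tilde O(h)$, consist of the true wire values of $\mathcal C(X_j,a_j)$, followed by the proof of Lemma 2.3 computed with $A_0=B_0=0$. Thus $\pi_j$ depends only on $X_j$ and $a_j$. If claim $j$ is false, then any string put in place of $\pi_j$ passes the test with probability at most $\sigma=\tilde O(h)/|E|$.

Fix $\zeta\in E$ of multiplicative order at least $v$. For $z\in E^v$, define
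$$\mathrm{cs}(z)=\Big(\sum_jz_j\zeta^{jl}\Big)_{l=1}^{6k}.$$
By the Vandermonde determinant, a nonzero vector with checksum zero has weight greater than $6k$. The protocol is as follows.

1. The prover sends $\Sigma\in E^{6k\times L}$, which lists the checksum of each of the $L$ positions across $\pi_1,\dots,\pi_v$.
2. The verifier sends one set of coins for the test of Lemma 2.3. These determine four vectors $b_1,\dots,b_4\in E^L$, the coefficients of its queries on $\pi_j$. It also sends a uniform $b_0\in E^L$.
3. The prover sends $\langle b_l,\pi_j\rangle$ for all $l$ and $j$. The verifier checks that the answers to each $b_l$ have checksum $\Sigma b_l$. Using linear queries to each $X_j$, it also checks that every column passes the test.
4. The verifier samples $\lceil\Lambda v/k\rceil$ columns independently. The new claim for each sampled column is that its five answers were correct.

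The five answers are computed from $(X_j,a_j)$ by a circuit of size $\tilde O(h)$, so the new claims form a batch. Completeness is immediate. Fast multipoint evaluation gives cost $\tilde O(hk+v)$ and prover time $\tilde O(hv)$.

For soundness we use a dichotomy from proximity testing [RVW13, AHIV17]. Define the linear map
$$\delta(b)=\Sigma b-\mathrm{cs}\big((\langle b,\pi_j\rangle)_j\big).$$
Let $\eta_l\in E^v$ be the vector of errors in the answers to $b_l$. If the checksums match, then $\mathrm{cs}(\eta_l)=\delta(b_l)$. Call an element of $E^{6k}$ *$m$-light* if it is the checksum of a vector of weight at most $m$. We bound the probability that Step 3 passes while every $\eta_l$ has weight at most $k$.

**Case I: some $\delta(b^*)$ is not $2k$-light.** Each line $\{b+\tau b^*:\tau\in E\}$ has at most one point where $\delta$ is $k$-light, since subtracting two such points would show that $\delta(b^*)$ is $2k$-light. So $\delta(b_0)$ is $k$-light with probability at most $1/|E|$.

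**Case II: every $\delta(b)$ is $2k$-light.** Let $\phi(b)$ be the unique vector of weight at most $2k$ with checksum $\delta(b)$. The map $\phi$ is linear, because $\phi(b+\tau b')-\phi(b)-\tau\phi(b')$ has checksum zero and weight at most $6k$.

Fix a false claim $j$. By linearity, $\phi(b)_j=\langle b,\psi\rangle$ for some $\psi\in E^L$ determined before Step 2. If every $\eta_l$ has weight at most $k$, then $\eta_l=\phi(b_l)$ by uniqueness. The answers for column $j$ are then those of the fixed string $\pi_j+\psi$, which passes with probability at most $\sigma$.

Thus, except with probability $\sigma+1/|E|$, either the verifier rejects or more than $k$ columns have a wrong answer. The sample misses all of those columns with probability at most $\exp(-\Lambda)$. We take $E$ and $\Lambda$ large enough that these errors sum to at most $\rho/(2t)$. ∎

*Proof of Theorem 5.1.* Let $k=\lceil d^{1/(2t+1)}\rceil$. Arrange the padded input into $v=k^{t+1}$ columns of height $h=k^t$. In its first message the prover also states the total score $S_j$ of each column, and the verifier checks that $\sum_jS_j\le B$.

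Apply Lemma 5.2 to this batch $t$ times. Since $t$ is constant, the circuits keep size $\tilde O(h)$. At the end, $\tilde O(k)$ claims remain. The verifier queries every entry of their columns and checks them directly.

The cost is $\tilde O(k^{t+1})$, completeness is perfect, and the soundness error is at most $\rho/2$. Lemma 2.4 gives the theorem. ∎

## 6 Performance and Open Questions

Our results are asymptotic. The hidden factors include the degrees of $G$ and $f_{p,\alpha}$, and the cost of simulating Galois-ring arithmetic in Lemma 2.4. We claim no saving at the concrete parameters evaluated in [ROCT24], where the range is small enough for lookup arguments to be effective in high dimension.

The protocols are public-coin and end with a single exchange between the servers. This is the form to which [BBCGI19, ROCT24] apply the distributed Fiat–Shamir transform, but we have analyzed only the interactive, honest-verifier versions.

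We leave two questions open. Can the term $R^2/q^2$ be removed from Theorem 3.5 without adding messages? And can a single prover message achieve overhead $d^{1-\Omega(1)}$ for $\ell_\infty$ over every polynomially large range?
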